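# On the Sharp Cost of Data Rounding in Low-Precision Linear LoRA Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis of low-precision LoRA, in a noiseless linear model with isotropic sub-Gaussian data, gives an error floor of order $\epsilon\sqrt d$. Here $\epsilon$ is the relative quantization error and $d$ is the input dimension. We determine how far the part of this floor caused by rounding the data to nearest can be reduced.

Under the original assumptions it cannot be reduced: every estimator that sees the features only after rounding has worst-case error $\Omega(\min\{1,\epsilon\sqrt d\})$ at every sample size. For symmetric log-concave data with bounded Poincaré constant, the worst-case large-sample floor of LoRA gradient descent is $\Theta(\epsilon\min\{1,\epsilon\sqrt d\})$, smaller by exactly one factor of $\epsilon$. Without symmetry, a further term $\epsilon^4d$ appears and is sharp as long as it is small.

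The upper bounds rest on a new inequality. If $x$ is isotropic and log-concave with Poincaré constant $P$, then $\operatorname{Var}\sum_i f_i(x_i)\le CP\sum_i\|f_i\|_\infty^2$ for all bounded measurable $f_i$.

## 1 Introduction

Low-rank adaptation (LoRA) fine-tunes a frozen matrix by training a product $AB$ of two thin factors (Hu et al., 2022). Running its matrix multiplications in low precision requires rounding the input features as well as the weights.

Anonymous (2026) analyzes a recursion in which every operand of these multiplications is quantized. At the exact rank, the distance $\|A_TB_T-\Delta\|_F$ to the target update decays geometrically to $O(\epsilon\sqrt d)$. The resulting precision requirement includes $\frac12\log_2d$ mantissa bits. That work attributes the factor $\sqrt d$ to a conversion between matrix norms and gives no lower bound.

The factor matters: with four significant bits and $d=4096$, we have $\epsilon\sqrt d=4$. It would disappear from the data error if the $d$ coordinates had independent, centered rounding errors. But rounding is deterministic, and isotropy only makes the coordinates uncorrelated. This leads to our question: *how strongly can the rounding errors of an isotropic vector align, and what does their alignment cost LoRA?*

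**Our theoretical results.** Suppose that only the data are quantized, by rounding to nearest with $\epsilon=2^{-M}$. Define

$$
\Phi=\begin{cases}
\min\{1,\epsilon\sqrt d\}, & \text{sub-Gaussian data},\\
\epsilon\min\{1,\epsilon\sqrt d\}+\min\{1,\epsilon^4d\}, & \text{log-concave data},\\
\epsilon\min\{1,\epsilon\sqrt d\}, & \text{symmetric log-concave data}.
\end{cases}\tag{1}
$$

All three classes are isotropic and sub-Gaussian, and the last two have bounded Poincaré constant. Let $d$ and $M$ exceed absolute constants, let the stepsize $\eta$ be small, and let $8\le\eta T\le c/\Phi$. As the sample size grows, the worst-case value of $\|A_TB_T-\Delta\|_F$ over each class is $\Theta(\Phi)$.

**Our contributions.**

- We show that the factor $\sqrt d$ is necessary under sub-Gaussian data, for every estimator that works from rounded features (Theorem 4.1).
- We prove a variance inequality for sums of possibly discontinuous functions of the coordinates of a log-concave vector (Theorem 4.2). It bounds the covariance of the rounding errors by $CP\epsilon^2I$ in every dimension.
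- We derive a convergence bound covering all seven quantizers (Theorem 4.4). For log-concave data with $P=O(1)$, rounded to nearest, and $\epsilon\sqrt d\le1$, the floor improves to $O(\epsilon)$ plus the rounding error of the frozen matrix.
- We construct distributions on which quantized gradient descent attains each line of (1) (Theorem 4.5).

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The quadratic Wasserstein distance is $W_2$. Constants $c,C>0$ may change between lines. Unless called absolute, they and the constants in $\lesssim$ may depend on the bounds in Assumption 3.1.

## 2 Related Work

**Theoretical analysis of low-precision LoRA.** Zhang et al. (2025b) prove linear convergence of spectrally initialized LoRA in exact arithmetic. Anonymous (2026), the closest work to ours, adds quantization under the relative-error model of Tang et al. (2025). We adopt its recursion and assumptions. Lower bounds are known for representing a matrix by a quantized part plus a low-rank part (Zhang & Saab, 2026), and for training with quantized weights (Nikdan et al., 2026). These concern the weights, whereas ours concern the data.

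**Regression with rounded data.** In fixed dimension, rounding a smooth distribution changes its moments at second order. This is the content of Sheppard's corrections (Dempster & Rubin, 1983; Widrow & Kollár, 2008). Zhang et al. (2025a) and Hill & Slawski (2026) study regression with unbiased quantizers, and Ichikawa et al. (2025) study quantized inputs in a high-dimensional limit. We treat deterministic rounding of dependent coordinates. The last line of (1) shows that the second-order effect can grow to first order with $d$, and that under symmetry it grows no further.

**Variance bounds for log-concave measures.** Klartag (2009) combined an $H^{-1}$ inequality with optimal transport to bound variances. We use the general form of that inequality due to Barthe & Klartag (2020), which also underlies the thin-shell theorem of Klartag & Lehec (2025). Those applications concern smooth functions.

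For empirical distribution functions of dependent coordinates, Bobkov & Götze (2010) obtain the rate $d^{-1/3}$, up to logarithms, from Poincaré or logarithmic Sobolev inequalities. With isotropy and log-concavity, Theorem 4.2 gives the rate $\sqrt{P/d}$ for the empirical frequency of any Borel set. We know of no earlier bound of this kind. Our Lemma A.1 is the familiar transport proof of the Prékopa–Leindler inequality (McCann, 1997). The new steps are Lemmas A.2 and A.3.

## 3 Theoretical Setup

### 3.1 Low-precision LoRA training

Let $X\in\mathbb R^{N\times d}$ be the features, $Y\in\mathbb R^{N\times k}$ the labels, and $W^\natural\in\mathbb R^{d\times k}$ the frozen matrix. The factors are $A_t\in\mathbb R^{d\times r}$ and $B_t\in\mathbb R^{r\times k}$. With $\widehat X=\mathcal Q_d(X)$, the forward pass computes

$$
H_t=\mathcal Q_l\big(\widehat X\mathcal Q_A(A_t)\big),\qquad
R_t=\mathcal Q_o\big(\widehat X\mathcal Q_w(W^\natural)+H_t\mathcal Q_B(B_t)-Y\big).
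$$

Quantized gradient descent (GD) is

$$
A_{t+1}=A_t-\frac\eta N\widehat X^\top\mathcal Q_r\big(R_t\mathcal Q_B(B_t)^\top\big),\qquad
B_{t+1}=B_t-\frac\eta NH_t^\top R_t.\tag{2}
$$

**Spectral initialization.** Let $UDV^\top$ be the rank-$r$ truncated SVD of $X^\top(Y-XW^\natural)/N$. Set $A_0=UD^{1/2}$ and $B_0=D^{1/2}V^\top$.

### 3.2 Data model

**Assumption 3.1.** The rows of $X$ are independent copies of a centered isotropic vector $x$ with sub-Gaussian constant $O(1)$. The labels are $Y=XW^*$, where $W^*=W^\natural+\Delta$ and $\|W^\natural\|=O(1)$. The matrix $\Delta$ has rank $r^*\le r=O(1)$, and its nonzero singular values $\lambda_1^*\ge\dots\ge\lambda_{r^*}^*$ are $\Theta(1)$.

The vector $x$ is *log-concave* if the logarithm of its density is concave, and *symmetric* if $x$ and $-x$ have the same law. Its Poincaré constant is the least $P$ such that $\operatorname{Var}h(x)\le P\,\mathbb E\|\nabla h(x)\|^2$ for all locally Lipschitz $h$. Isotropy gives $P\ge1$.

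Every isotropic log-concave vector has $P\le C\log(2d)$ (Klartag, 2023). Rotations of isotropic log-concave product measures have $P\le12$, by Bobkov (1999) and tensorization. A recent preprint proves a dimension-free logarithmic Sobolev inequality for sub-Gaussian log-concave measures (OpenAI, 2026). By that result, $P=O(1)$ is automatic for log-concave data under Assumption 3.1. Our proofs do not use it.

### 3.3 Quantization

**Assumption 3.2.** Each $\mathcal Q_i$ is measurable, acts coordinatewise, and satisfies $|\mathcal Q_i(t)-t|\le\epsilon_i|t|$ with $\epsilon_i\le1$.

*Rounding to nearest* with $M$ bits maps $t$ to a closest point of $\{j2^a:j,a\in\mathbb Z,\ |j|\le2^M\}$. Its relative error is at most $2^{-M}$.

From now on $\epsilon=\epsilon_d>0$. Write $q(t)=\mathcal Q_d(t)-t$, apply it coordinatewise to obtain $q=q(x)$, and set

$$
m=\mathbb Eq,\qquad
\sigma^2=\epsilon^2+\|\mathbb E\,qq^\top\|,\qquad
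\beta=\|\mathbb E\,\mathcal Q_d(x)q^\top\|.
$$

The quantity $\beta$ measures the bias that rounding introduces into the normal equations.

## 4 Main Theory

### 4.1 Sub-Gaussian Data

**Theorem 4.1 (Lower bound for every estimator).** *Let $\mathcal Q_d$ round to nearest, with $\epsilon=2^{-M}$, and let $d$ and $M$ exceed absolute constants. There are two instances satisfying Assumption 3.1, with $k=r^*=1$, for which the following holds. For every $N$ and every possibly randomized estimator $\widehat\Delta$ based on $(\widehat X,Y,W^\natural)$, one of the instances has*

$$
\Pr\Big(\|\widehat\Delta-\Delta\|_F\ge c\min\{1,\epsilon\sqrt d\}\Big)\ge\frac12,
$$

*where $c>0$ is absolute.*

No change of optimizer, rank or sample size removes this error. Spectral initialization reads the unrounded features once, so it falls outside the theorem. Theorem 4.5 shows that quantized GD then moves away from that initialization and incurs the same error.

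### 4.2 Log-Concave Data

**Theorem 4.2 (Variance of coordinatewise sums).** *Let $x\in\mathbb R^d$ be centered, isotropic and log-concave, with Poincaré constant $P$. Let $f_1,\dots,f_d$ be measurable, with $|f_i(t)|\le L_i(1+|t|)$. Then, for an absolute constant $C$,*

$$
\operatorname{Var}\sum_{i=1}^df_i(x_i)\le CP\sum_{i=1}^dL_i^2.
$$

The right side involves only the sizes of the functions. This is what rounding requires, since $q$ has size $\epsilon$, slope $-1$, and about $1/\epsilon$ jumps on $[1,2]$. The quantities $L_i^2$ cannot be replaced by $\operatorname{Var}f_i(x_i)$: that version fails by a factor of order $\sqrt d$ (Remark C.2).

**Corollary 4.3 (Moments of the rounding error).** *For $x$ as in Theorem 4.2, the following hold with an absolute constant $C$.*

*(a) For every quantizer satisfying Assumption 3.2,*

$$
\|\operatorname{Cov}q\|\le CP\epsilon^2,\qquad
\sigma^2\le CP\epsilon^2+\|m\|^2,\qquad
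\beta\le CP\epsilon+\|m\|^2.
$$

*(b) For rounding to nearest,*

$$
\beta\le CP\epsilon\min\{1,\epsilon\sqrt d\}+\|m\|^2,\qquad
\|m\|^2\le CP\epsilon^4d,
$$

*and $m=0$ if $x$ is symmetric.*

The next theorem turns these moments into a convergence bound. Fix $\delta\in(0,1)$ and put

$$
\nu=\sqrt{\frac{d\log(2d)}{N\delta}},\qquad
\bar\epsilon=\max\{\epsilon_A,\epsilon_B,\epsilon_l,\epsilon_r,\epsilon_o\},
$$

$$
\zeta=\beta+\sigma\nu+\|\mathcal Q_w(W^\natural)-W^\natural\|+\bar\epsilon+\epsilon_o(\epsilon+\epsilon_w)\sqrt d.
$$

**Theorem 4.4 (Convergence rate).** *Under Assumptions 3.1 and 3.2, suppose that $\eta$, $\sigma$, $\nu$ and $(1+\eta T)\zeta$ are at most a sufficiently small constant. With probability at least $1-\delta$, spectrally initialized quantized GD satisfies*

$$
\|A_TB_T-\Delta\|_F\lesssim\Big(1-\frac{\eta\lambda^*_{r^*}}4\Big)^T\nu+\zeta.
$$

Consider log-concave data with $P=O(1)$, rounded to nearest, and let all seven quantizers have error at most $\epsilon\le d^{-1/2}$. Corollary 4.3 gives

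$$
\zeta\lesssim\epsilon+\|\mathcal Q_w(W^\natural)-W^\natural\|.
$$

The last term can be computed before training. It vanishes if the frozen matrix is already stored in the working format.

If only the data are rounded, then $\zeta\to\beta$ as $N\to\infty$, which gives the upper bounds in (1). The first line uses $\|\mathbb Eqq^\top\|\le\epsilon^2d$ and $\beta\le\sigma+\sigma^2$. The other two use Corollary 4.3.

### 4.3 Matching Lower Bounds

**Theorem 4.5 (Sharpness).** *Let $\mathcal Q_d$ round to nearest, with $\epsilon=2^{-M}$, and let the other quantizers be exact. Let $d$ and $M$ exceed absolute constants, and let $0<\eta\le c$. Each class in (1) contains an instance with $k=r=r^*=1$ on which, with probability tending to one as $N\to\infty$, spectrally initialized quantized GD satisfies*

$$
\|A_TB_T-\Delta\|_F\ge c\,\Phi\qquad\text{for all }T\ge8/\eta.
$$

*Here $c>0$ is absolute, and the log-concave instances have $P\le12$.*

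**Bit-level reading.** To keep the data-rounding floor of quantized GD below a small target $2^{-L}$, the following mantissa lengths are necessary and sufficient, up to additive constants.

| Data class | Mantissa bits for the data |
|---|---|
| Sub-Gaussian | $L+\frac12\log_2d$ |
| Log-concave, $P=O(1)$ | $\max\big\{\min\{L,\ \frac L2+\frac14\log_2d\},\ \frac L4+\frac14\log_2d\big\}$ |
| Symmetric log-concave, $P=O(1)$ | $\min\{L,\ \frac L2+\frac14\log_2d\}$ |

At fixed accuracy and large $d$, doubling the dimension therefore costs half a bit, a quarter of a bit, and nothing, respectively.

## 5 Proof Sketch

Complete proofs are in the appendix.

**Step 1: Reduce to one coordinate.** The $H^{-1}$ inequality reduces Theorem 4.2 to bounding $\mathbb E[f'(x_1)h(x)]$ using only the size of $f$. Let $G(t)$ be the integral of $h$ against the density over the hyperplane $\{x_1=t\}$. After integration by parts, it suffices to bound a weighted total variation of $G$.

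**Step 2: Compare parallel sections.** Transport one hyperplane section optimally toward a central section. Log-concavity makes each intermediate measure dominated by a multiple of the section it passes through. Averages of these measures are therefore dominated by a multiple of the full distribution. The Poincaré inequality then bounds the length of the transport (Lemma A.2).

**Step 3: Use a one-sided derivative bound.** For $h\ge0$, the same domination bounds $(t-a)G'(t)$ from above, where $a$ is the position of the central section. There is no comparable pointwise lower bound, because a log-concave density can drop abruptly. But the integral of $(t-a)G'$ is known, so the upper bound controls its absolute integral (Lemma A.3).

**Step 4: Align the rounding errors.** A rotation of size $\theta$ spread over all coordinates moves each by about $\theta/\sqrt d$. For sign vectors, rounding erases this motion until $\theta\approx\epsilon\sqrt d$. For a log-concave product measure, the motion carries mass across the edge of each marginal, where the rounding error has a fixed sign. This creates a bias of order $\epsilon\theta$, again until $\theta\approx\min\{1,\epsilon\sqrt d\}$.

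## 6 Conclusion and Limitations

We determined the order of the worst-case, large-sample data-rounding floor of linear LoRA for three classes of data. The factor $\sqrt d$ is necessary under sub-Gaussianity alone. Symmetric log-concavity with bounded Poincaré constant improves the floor by exactly a factor of $\epsilon$.

The log-concave lower bounds concern quantized GD, not all estimators. We do not know whether the second-order term $\epsilon_o(\epsilon+\epsilon_w)\sqrt d$ in Theorem 4.4 is necessary, or whether $P$ can be removed from Theorem 4.2. Theorem 4.4 also needs an extra logarithm in the sample size and has a weaker failure probability than the bound of Anonymous (2026).

# Appendix

**Proof roadmap.** Section A proves Theorem 4.2 and Corollary 4.3. Section B proves a deterministic convergence estimate and deduces Theorem 4.4. Section C constructs the hard distributions and proves Theorems 4.1 and 4.5.

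## A The Variance Inequality

All constants in this section are absolute. Let $\mu$ be the law of $x$. We assume $d\ge2$. For $d=1$, append an independent standard Gaussian coordinate, which leaves $P$ unchanged.

### A.1 Tools and smoothing

We use four known facts.

**(F1) One-dimensional densities** (see Lovász & Vempala, 2007, Section 5). There is an absolute $c_0\in(0,1)$ such that every centered log-concave density $p$ on $\mathbb R$ with variance one satisfies

$$
p\le1,\qquad p(\pm c_0)\ge c_0,\qquad p(t)\le Ce^{-|t|/C}.
$$

**(F2) Optimal transport** (McCann, 1997). Let $g_0,g_1$ be positive probability densities with finite second moments. The optimal map $\mathcal T$ from $g_0$ to $g_1$ has a positive semidefinite derivative almost everywhere, and $g_0=g_1(\mathcal T)\det\nabla\mathcal T$ almost everywhere. For $s\in[0,1]$, $\mathcal T_s=(1-s)\mathrm{Id}+s\mathcal T$ and Borel $g\ge0$, one has $\int g\ge\int g(\mathcal T_s)\det\nabla\mathcal T_s$.

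**(F3) Transport from Poincaré** (Liu, 2020). For a probability measure $\gamma\ll\mu$,

$$
W_2^2(\gamma,\mu)\le2P\operatorname{Var}_\mu(d\gamma/d\mu).
$$

In particular, $\gamma\le K\mu$ implies $W_2(\gamma,\mu)\le2\sqrt{PK}$.

**(F4) The $H^{-1}$ inequality** (Barthe & Klartag, 2020, Proposition 10). Let $\mu$ be log-concave. Let $F$ be locally Lipschitz, with $F,\partial_iF\in L^2(\mu)$ and $\mathbb E\,\partial_iF=0$ for all $i$. Then

$$
\operatorname{Var}F\le\sum_i\|\partial_iF\|_{H^{-1}}^2.
$$

Here $\|g\|_{H^{-1}}$ is the supremum of $\mathbb E[gh]$ over locally Lipschitz $h\in L^2(\mu)$ with $\mathbb E\|\nabla h\|^2\le1$.

**Smoothing.** Let $z$ be an independent standard Gaussian vector. The vector $(x+\tau z)/\sqrt{1+\tau^2}$ is isotropic and log-concave, with Poincaré constant at most $(P+\tau^2)/(1+\tau^2)\le P$. As $\tau\to0$, it converges to $x$ in total variation with bounded fourth moments. Expectations of measurable functions of at most quadratic growth therefore converge.

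It thus suffices to prove the inequalities of Theorem 4.2 and Corollary 4.3 for the smoothed vector. We may assume that the density $\varphi$ is positive and smooth, and that $\varphi$ and $\nabla\varphi$ decay exponentially.

### A.2 Parallel sections

Let $p$ be the density of $x_1$. Let $\mu_t$ be the conditional law of $x$ given $x_1=t$, viewed as a measure on $\mathbb R^d$. Thus $\mu=\int p(t)\mu_t\,dt$.

Fix $t\ne a$. Let $\mathcal T$ be the optimal map on $\mathbb R^{d-1}$ from $\varphi(t,\cdot)/p(t)$ to $\varphi(a,\cdot)/p(a)$, and draw $y$ from the first density. For $s\in[0,1]$, put

$$
t_s=(1-s)t+sa,\qquad \xi_s=(t_s,\mathcal T_sy),
$$

and let $\gamma_s$ be the law of $\xi_s$. Then $\xi_s=(1-s)\xi_0+s\xi_1$. The first coordinate has the same cost under every coupling, so $(\xi_0,\xi_1)$ is an optimal coupling of $\mu_t$ and $\mu_a$.

**Lemma A.1 (Domination).** *As measures, $p(t)^{1-s}p(a)^s\gamma_s\le p(t_s)\mu_{t_s}$.*

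*Proof.* The arithmetic–geometric mean inequality, applied to each eigenvalue, gives $\det\nabla\mathcal T_s\ge(\det\nabla\mathcal T)^s$. For Borel $g\ge0$, (F2) and log-concavity then give

$$
\begin{aligned}
\int g(y)\varphi(t_s,y)\,dy
&\ge\int g(\mathcal T_sy)\,\varphi(t_s,\mathcal T_sy)\det\nabla\mathcal T_s\,dy\\
&\ge\int g(\mathcal T_sy)\,\varphi(t,y)^{1-s}\big(\varphi(a,\mathcal Ty)\det\nabla\mathcal T\big)^s\,dy\\
&=\Big(\frac{p(a)}{p(t)}\Big)^s\int g(\mathcal T_sy)\,\varphi(t,y)\,dy.\qquad\square
\end{aligned}
$$

**Lemma A.2 (Distance between sections).** *For $a\in\{-c_0,c_0\}$ and every $t$,*

$$
W_2(\mu_t,\mu_a)\le C\sqrt P\,p(t)^{-3/8}.
$$

*Proof.* First suppose $|t-a|\ge c_0$. Write $D=W_2(\mu_t,\mu_a)$, which is finite. Define the probability measures

$$
\gamma'=4\int_{1/4}^{1/2}\gamma_s\,ds,\qquad
\gamma''=4\int_{3/4}^1\gamma_s\,ds.
$$

Choosing $s$ uniformly in the relevant interval, independently of $y$, gives couplings that show

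$$
W_2(\mu_t,\gamma')\le D/2,\qquad W_2(\gamma'',\mu_a)\le D/4.
$$

Since $p\le1$, we have $p(t)^{1-s}p(a)^s\ge p(t)^{3/4}p(a)$ for $s\ge1/4$. A change of variables gives $\int_0^1p(t_s)\mu_{t_s}\,ds\le\mu/|t-a|$. By Lemma A.1, both $\gamma'$ and $\gamma''$ are therefore at most $K\mu$, where

$$
K=\frac4{|t-a|\,p(t)^{3/4}p(a)}\le Cp(t)^{-3/4}.
$$

Apply the triangle inequality along $\mu_t,\gamma',\mu,\gamma'',\mu_a$. With (F3), it gives $D\le\frac34D+4\sqrt{PK}$, so $D\le16\sqrt{PK}$.

If $|t-a|<c_0$, then $|t+a|>c_0$. Apply the first case to the pairs $(t,-a)$ and $(-a,a)$, and use the triangle inequality together with (F1). $\square$

### A.3 Integration by parts in one coordinate

**Lemma A.3.** *Let $f$ be Lipschitz, with $|f(t)|\le L(1+|t|)$. For every $i$ and every locally Lipschitz $h$ with $h,\nabla h\in L^2(\mu)$,*

$$
\big|\mathbb E[f'(x_i)h(x)]\big|\le CL\Big(\mathbb E|h|+\sqrt{P\,\mathbb E\|\nabla h\|^2}\Big).
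$$

*Proof.* Take $i=1$. First let $h\ge0$ be $C^1$ and bounded, with bounded gradient. Put

$$
G(t)=p(t)\int h\,d\mu_t,\qquad
J(t)=\Big(\int\|\nabla h\|^2d\mu_t\Big)^{1/2}.
$$

The function $G$ is $C^1$, and both $G$ and $G'$ decay exponentially.

Fix $a\in\{-c_0,c_0\}$ and $t\ne a$. Lemma A.1 gives

$$
G(t_s)\ge p(t)^{1-s}p(a)^s\,\mathbb Eh(\xi_s),
$$

with equality at $s=0$. Comparing right derivatives at $s=0$ yields

$$
(a-t)G'(t)\ge G(t)\log\frac{p(a)}{p(t)}+p(t)\,\mathbb E\langle\nabla h(\xi_0),\xi_1-\xi_0\rangle.
$$

By (F1), Cauchy–Schwarz and Lemma A.2,

$$
(t-a)G'(t)\le CG(t)+C\sqrt P\,p(t)^{5/8}J(t)=:\Gamma(t).
$$

The function $\Gamma$ is nonnegative. We have $\int G=\mathbb Eh$, $\int pJ^2=\mathbb E\|\nabla h\|^2$ and $\int p^{1/4}\le C$. Hence, by Cauchy–Schwarz,

$$
\int\Gamma\le C\,\mathbb Eh+C\sqrt{P\,\mathbb E\|\nabla h\|^2}.
$$

Now use $|u|=2u_+-u$ and $\int(t-a)G'=-\int G$ to obtain

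$$
\int|t-a|\,|G'(t)|\,dt\le2\int\Gamma+\mathbb Eh.
$$

Add this inequality for the two values of $a$. Since $|t-c_0|+|t+c_0|\ge c_0+|t|$, we get

$$
\int(1+|t|)\,|G'(t)|\,dt\le C\Big(\mathbb E|h|+\sqrt{P\,\mathbb E\|\nabla h\|^2}\Big).\tag{3}
$$

For signed $h\in C_c^\infty$, apply (3) to the two functions $(\sqrt{h^2+\tau^2}\pm h)/2$. They are nonnegative, their difference is $h$, and their gradients have norm at most $\|\nabla h\|$. Letting $\tau\to0$ proves (3) for $h$.

Since $\mathbb E[f'(x_1)h]=\int f'G=-\int fG'$, the lemma holds for $h\in C_c^\infty$. The general case follows by cutoff and mollification, because $f'$ is bounded and $\varphi$ is positive and continuous. $\square$

### A.4 Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Approximate $f_i(t)/(1+|t|)$ by compactly supported smooth functions bounded by $L_i$, in $L^2$ of the law of $x_i$ weighted by $(1+|t|)^2$. This reduces the claim to Lipschitz $f_i$.

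Put $b_i=\mathbb Ef_i'(x_i)$. Lemma A.3 with $h=1$ gives $|b_i|\le CL_i$. If $\mathbb E\|\nabla h\|^2\le1$, then $\mathbb E|h-\mathbb Eh|\le\sqrt P$, so the same lemma gives

$$
\mathbb E[(f_i'(x_i)-b_i)h]=\mathbb E[f_i'(x_i)(h-\mathbb Eh)]\le CL_i\sqrt P.
$$

By (F4), the function $F=\sum_i(f_i(x_i)-b_ix_i)$ has variance at most $CP\sum_iL_i^2$. By isotropy, $\operatorname{Var}\sum_ib_ix_i=\sum_ib_i^2\le C\sum_iL_i^2$. Adding the two parts proves the theorem. $\square$

*Proof of Corollary 4.3.* For a unit vector $u$, apply Theorem 4.2 to $f_i(t)=u_iq(t)$. This gives $\|\operatorname{Cov}q\|\le CP\epsilon^2$. Since $x$ is centered and isotropic,

$$
\|\mathbb E\,xq^\top\|\le\|\operatorname{Cov}q\|^{1/2},\qquad
\beta\le\|\mathbb E\,xq^\top\|+\|\operatorname{Cov}q\|+\|m\|^2.\tag{4}
$$

Part (a) follows.

For rounding to nearest, $|q(t)|$ is the distance from $t$ to the grid, and $q'=-1$ almost everywhere. Thus

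$$
\Psi=-q^2/2\quad\text{is even and locally Lipschitz},\qquad\Psi'=q\ \text{ a.e.}\tag{5}
$$

Let $f(t)=\Psi(t)/t$, with $f(0)=0$. Then $|f(t)|\le\epsilon^2|t|/2$ and $q=f+tf'$ almost everywhere. In particular, $f$ is $2\epsilon$-Lipschitz.

Let $g(x)$ be either $1$ or $\langle u,x\rangle$ with $\|u\|=1$. The function $h=x_ig$ has $\mathbb E|h|\le1$ and $\mathbb E\|\nabla h\|^2\le4$. Lemma A.3 gives

$$
|\mathbb E[g\,q(x_i)]|\le|\mathbb E[g\,f(x_i)]|+|\mathbb E[f'(x_i)h]|\le C\sqrt P\epsilon^2.
$$

Summing squares over $i$ bounds both $\|m\|$ and $\|\mathbb E\,xq^\top\|$ by $C\sqrt P\epsilon^2\sqrt d$. Combining this with (4) proves the bounds in (b). Finally, $q$ is odd almost everywhere, so $m=0$ for symmetric data. $\square$

## B Convergence Analysis

### B.1 A deterministic estimate

We allow a general reference matrix $\Delta'$, so that one estimate serves both the upper and the lower bounds.

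**Proposition B.1.** *Let $r=r^*$, and let $\Delta'$ have rank $r$, with nonzero singular values in $[\lambda,\Lambda]$. Put*

$$
\Sigma=\frac{\widehat X^\top\widehat X}N,\qquad
S=\widehat X\big(\mathcal Q_w(W^\natural)+\Delta'\big)-Y,\qquad
\zeta'=\frac{\|\widehat X^\top S\|}N+\bar\epsilon+\frac{\epsilon_o\|S\|_F}{\sqrt N}.
$$

*Suppose $\|S\|\le K\sqrt N$ and $A_0^\top A_0=B_0B_0^\top$. There are $c,C>0$, depending only on $r,\lambda,\Lambda,K$, with the following property. If each of*

$$
\eta,\qquad\|\Sigma-I\|,\qquad\|A_0B_0-\Delta'\|_F,\qquad(1+\eta T)\zeta'
$$

*is at most $c$, then for all $t\le T$,*

$$
\|A_tB_t-\Delta'\|_F\le(1-\eta\lambda/4)^t\|A_0B_0-\Delta'\|_F+C\zeta'.\tag{6}
$$

*Proof.* Write $E_t=A_tB_t-\Delta'$. We prove (6) by induction, together with the claim that all $r$ singular values of $A_t$ and $B_t$ lie in $[\sqrt{\lambda/2},2\sqrt\Lambda]$. At time zero, the squared singular values of each factor are the singular values of $A_0B_0$. They lie in $[\lambda-c,\Lambda+c]$, so the claim holds with a constant margin.

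Assume both statements through time $t<T$, and drop the time index. For small $c$, we have $\|E\|_F\le\lambda/2$.

*Gradient errors.* Assumption 3.2 gives

$$
\|H-\widehat XA\|_F\le C\bar\epsilon\sqrt N,\qquad\|\mathcal Q_B(B)-B\|_F\le C\bar\epsilon.
$$

The argument of $\mathcal Q_o$ is $S+\widehat XE+(H\mathcal Q_B(B)-\widehat XAB)$. Hence

$$
\|R-S-\widehat XE\|_F\le C\bar\epsilon\sqrt N+\epsilon_o\|S\|_F\le C\zeta'\sqrt N.
$$

In particular $\|R\|\le C\sqrt N$, so $\|\mathcal Q_r(R\mathcal Q_B(B)^\top)-RB^\top\|_F\le C\bar\epsilon\sqrt N$. Write the updates in (2) as $A-\eta g_A$ and $B-\eta g_B$. The preceding bounds give

$$
\|g_A-\Sigma EB^\top\|_F+\|g_B-A^\top\Sigma E\|_F\le C\zeta'.\tag{7}
$$

*Contraction.* Let $\Pi$ and $\Pi'$ project onto the column space of $A$ and the row space of $B$. Using the pseudoinverse identity $\Delta'=\Delta'(\Delta')^+\Delta'$,

$$
(I-\Pi)E(I-\Pi')=-(I-\Pi)E(\Delta')^+E(I-\Pi').
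$$

Its Frobenius norm is at most $\|E\|_F^2/\lambda\le\|E\|_F/2$. Therefore

$$
\|A^\top E\|_F^2+\|EB^\top\|_F^2\ge\frac\lambda2\big(\|\Pi E\|_F^2+\|E\Pi'\|_F^2\big)\ge\frac{3\lambda}8\|E\|_F^2.
$$

Expanding the square yields

$$
\|E-\eta(EB^\top B+AA^\top E)\|_F\le\Big(1-\frac{3\eta\lambda}8+C\eta^2\Big)\|E\|_F.
$$

Now $E_{t+1}=E-\eta(g_AB+Ag_B)+\eta^2g_Ag_B$. By (7), and since $\eta$ and $\|\Sigma-I\|$ are at most $c$,

$$
\|E_{t+1}\|_F\le(1-\eta\lambda/4)\|E_t\|_F+C\eta\zeta'.
$$

Iterating proves (6) at time $t+1$.

*Singular values.* By (6) and (7), the total movement of the factors through time $t+1$ is at most

$$
C\eta\sum_{j\le t}(\|E_j\|_F+\zeta')\le C(\|E_0\|_F+\eta T\zeta')\le Cc.
$$

For small $c$, Weyl's inequality keeps their singular values in the required interval. $\square$

### B.2 Proof of Theorem 4.4

The matrix $X^\top X\Delta/N$ has rank at most $r^*$, so the last $r-r^*$ columns of $A_0$ and rows of $B_0$ are zero. Every quantizer fixes zero, so they remain zero under (2). We may therefore take $r=r^*$.

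Let $z=(x,q/\sigma)\in\mathbb R^{2d}$. Then $\|\mathbb Ezz^\top\|\le2$ and $\|z\|^2\le2\|x\|^2$. Sub-Gaussianity gives $\Pr(\|x\|^2>C(d+u))\le e^{-u}$ for $u\ge0$. Splitting at $\|x\|^2=2Cd$, and separately taking a union bound over the samples, gives

$$
\big\|\mathbb E\,\|z\|^2zz^\top\big\|\le Cd,\qquad
\mathbb E\max_{j\le N}\|z_j\|^4\le C(d+\log N)^2.
$$

For independent centered symmetric $2d\times2d$ matrices $Z_j$, Tropp (2016) proves

$$
\mathbb E\Big\|\sum_jZ_j\Big\|^2\le C\log(2d)\Big\|\sum_j\mathbb EZ_j^2\Big\|+C\log^2(2d)\,\mathbb E\max_j\|Z_j\|^2.
$$

Apply this to $Z_j=z_jz_j^\top-\mathbb Ezz^\top$. Since $N\ge d\log(2d)$, the right side is at most $CNd\log(2d)$. By Markov's inequality, with probability at least $1-\delta$,

$$
\Big\|\frac1N\sum_jz_jz_j^\top-\mathbb Ezz^\top\Big\|\le C\nu.
$$

Write $E_X=\widehat X-X$ and $E_W=\mathcal Q_w(W^\natural)-W^\natural$. Reading off the blocks of the last inequality gives

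$$
\|A_0B_0-\Delta\|_F\le C\nu,\qquad
\|\Sigma-I\|\le C(\nu+\sigma),\qquad
\|\widehat X^\top E_X\|/N\le\beta+C\sigma\nu.
$$

Take $\Delta'=\Delta$, so that $S=\widehat XE_W+E_XW^*$. Then

$$
\|S\|\le C\sqrt N,\qquad
\|S\|_F\le C(\epsilon_w+\epsilon)\sqrt{Nd},\qquad
\frac{\|\widehat X^\top S\|}N\le C(\|E_W\|+\beta+\sigma\nu).
$$

Thus $\zeta'\le C\zeta$, and Proposition B.1 completes the proof. $\square$

## C Lower-Bound Constructions

Throughout this section, $\mathcal Q_d$ rounds to nearest and $\epsilon=2^{-M}$. The grid spacing is $\epsilon$ on $[1/2,1]$ and $2\epsilon$ on $[1,2]$.

**Lemma C.1 (Hard distributions).** *Fix $\tau\in(0,1)$, and let $d$ and $M$ be sufficiently large in terms of $\tau$. Each class in (1) contains a distribution with*

$$
\|\mathbb E\,qq^\top\|\le\tau^2,\qquad\beta\ge c_\tau\Phi,
$$

*where $c_\tau>0$ depends only on $\tau$. The sub-Gaussian constants are absolute, and the log-concave distributions have $P\le12$.*

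The next three subsections prove the lemma.

### C.1 A rotation erased by rounding

Let $n=\lfloor d/2\rfloor$. For a uniform vector $b\in\{\pm1\}^n$, consider the events

$$
\Big|\sum_ib_i\Big|\le\sqrt n,\qquad\sqrt n\le\Big|\sum_ib_i\Big|\le3\sqrt n.
$$

For large $n$, the central limit theorem bounds both probabilities below by an absolute constant. Some mixture of the two conditional laws satisfies $\mathbb E(\sum_ib_i)^2=n$. This mixture is symmetric and exchangeable, so it is centered and isotropic. Its density with respect to the uniform law is bounded by an absolute constant, so it is sub-Gaussian.

Let $z\in\{\pm1\}^d$ consist of two independent blocks with this law, and one more independent sign if $d$ is odd. Let $u,v$ be the normalized indicator vectors of the blocks. Then $|\langle u,z\rangle|\le3$ and $|\langle v,z\rangle|\le3$ almost surely.

Let $O$ be a rotation in the plane of $u$ and $v$ with

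$$
\|O-I\|=\theta:=\min\{\tau,\epsilon\sqrt n/9\}.
$$

The vector $(O-I)z$ lies in this plane and has norm at most $3\sqrt2\,\theta$. Each of its coordinates therefore has magnitude at most $3\sqrt2\,\theta/\sqrt n<\epsilon/2$. It follows that

$$
\mathcal Q_d(Oz)=z=\mathcal Q_d(z)\quad\text{almost surely}.\tag{8}
$$

For $x=Oz$, we have $q=(I-O)z$. Hence $\|\mathbb Eqq^\top\|=\theta^2$ and $\beta=\theta$. This proves the sub-Gaussian case of Lemma C.1.

*Proof of Theorem 4.1.* Take $\tau=1/2$, and let $W^\natural$ be the first standard basis vector. In one instance let $x=z$ and $W^*=3u$. In the other let $x=Oz$ and $W^*=3Ou$. Both have $2\le\|\Delta\|\le4$.

In both instances the label is $3\langle u,z\rangle$, and by (8) the rounded feature vector is $z$. The observations therefore have the same law. The two targets are at distance $3\theta$, so the open balls of radius $3\theta/2$ around them are disjoint. The estimator lands in one of these balls with probability at most $1/2$. $\square$

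### C.2 A rotated product measure

For $a',a$ near $2$, let $\pi_{a',a}$ be the quadratic polynomial on $[-a',a]$ whose moments of orders $0,1,2$ are $1,0,1$. The moment system is nonsingular, so the coefficients depend smoothly on $(a',a)$. Direct integration gives

$$
\pi_{2,2}(t)=\frac{84-15t^2}{256},\qquad\pi_{2,2}(\pm2)=\frac3{32}.
$$

Near $(2,2)$, the polynomial is thus positive and concave on its interval, and defines a log-concave density. Products of such densities, and their rotations, are isotropic and log-concave. They have an absolute sub-Gaussian constant and $P\le12$.

Set $a=2-\epsilon/2$ and $n=d-1$. Let $U_0,\dots,U_n$ be independent with the even density $\pi_{a,a}$. Put

$$
u=\frac{(0,1,\dots,1)}{\sqrt n},\qquad\ell=c_1\min\{\epsilon,n^{-1/2}\},
$$

where $c_1\le1/16$ is a small absolute constant. Let $O$ rotate the basis vector $e_0$ toward $u$ through the angle $\theta=\arcsin(\ell\sqrt n)$. The vector $x=OU$ is symmetric.

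Put $\kappa=(1-\cos\theta)/n\le\ell^2$. For $i\ge1$,

$$
x_i=(1-\kappa)U_i+\omega+\ell U_0,\qquad\omega=-\kappa\sum_{j\ge1,\ j\ne i}U_j.
$$

The three summands are independent. Moreover, $\mathbb E\omega^2\le\ell^4n\le\ell^2$, and $|\omega|+|\ell U_0|\le1$.

The first summand has an even quadratic density $\tilde\pi$ on $[-\tilde a,\tilde a]$, where $\tilde a=(1-\kappa)a$. We have $\epsilon/2\le2-\tilde a\le3\epsilon/4$ and $\tilde\pi(\tilde a)=3/32+O(\epsilon)$.

Define $\chi(y)=\mathbb E\,q((1-\kappa)U_i+y)$. Integration by parts using (5) shows that $\chi$ is Lipschitz on $[-1,1]$, and that almost everywhere

$$
\chi'(y)=\tilde\pi(\tilde a)\big[q(\tilde a+y)+q(\tilde a-y)\big]-\int_{-\tilde a}^{\tilde a}q(t+y)\tilde\pi'(t)\,dt.
$$

A second integration by parts bounds the integral by $C\epsilon^2$. If $|y|<\epsilon/4$, both $\tilde a+y$ and $\tilde a-y$ round to $2$, so the bracket equals $2(2-\tilde a)\ge\epsilon$. For large $M$, it follows that

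$$
\chi'\ge\epsilon/20\ \text{ on }(-\epsilon/4,\epsilon/4),\qquad|\chi'|\le C\epsilon\ \text{ on }[-1,1].
$$

We always have $|\ell U_0|\le\epsilon/8$, and Chebyshev's inequality gives $\Pr(|\omega|\ge\epsilon/8)\le64c_1^2$. The variable $U_0$ is centered, has variance one, and is independent of $\omega$. Hence, for small $c_1$,

$$
\mathbb E[U_0q(x_i)]=\mathbb E\big[U_0\big(\chi(\omega+\ell U_0)-\chi(\omega)\big)\big]
\ge\ell\epsilon\Big(\frac1{20}-Cc_1^2\Big)\ge\frac{\ell\epsilon}{40}.
$$

Since $U_0=\langle Oe_0,x\rangle$, summing over $i$ gives

$$
\|\mathbb E\,xq^\top\|\ge\mathbb E[U_0\langle u,q\rangle]\ge\frac{c_1}{40}\,\epsilon\min\{1,\epsilon\sqrt n\}.
$$

By Corollary 4.3 and symmetry, $\|\mathbb Eqq^\top\|\le C\epsilon^2$. For large $d$ and $M$, this is at most $\tau^2$ and at most half the last lower bound. The inequality $\beta\ge\|\mathbb Exq^\top\|-\|\mathbb Eqq^\top\|$ now proves the symmetric case of Lemma C.1.

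**Remark C.2 (Variances do not suffice).** In this example take $n\ge\epsilon^{-2}$, so that $\ell=c_1/\sqrt n$, and let $f(t)=\mathbf 1\{t>\tilde a\}$. The function $y\mapsto\Pr((1-\kappa)U_i+y>\tilde a)$ vanishes for $y\le0$ and has slope $\Theta(1)$ on $[0,1]$. Hence $\operatorname{Var}f(x_i)\le C\ell$. Using monotonicity and the event $\{\omega\ge0,\ U_0>0\}$ in the calculation above gives $\mathbb E[U_0f(x_i)]\ge c\ell$. By Cauchy–Schwarz,

$$
\operatorname{Var}\sum_{i\ge1}f(x_i)\ge(cn\ell)^2\ge c'n,\qquad\text{whereas}\qquad\sum_{i\ge1}\operatorname{Var}f(x_i)\le C\sqrt n.
$$

### C.3 A skewed product measure

If $d<\epsilon^{-3}$, then $\epsilon^4d\le\epsilon\min\{1,\epsilon\sqrt d\}$, so Section C.2 also proves the general log-concave case. Suppose instead that $d\ge\epsilon^{-3}$. Then $\Phi\le2\min\{1,\epsilon^4d\}$.

Let $V$ have density $\pi=\pi_{2,a}$, again with $a=2-\epsilon/2$. We have $\Psi(-2)=0$ and $\Psi(a)=-\epsilon^2/8$, so

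$$
\mathbb Eq(V)=-\frac{\epsilon^2}8\pi(a)-\int_{-2}^a\Psi\pi'=-\frac3{256}\epsilon^2+O(\epsilon^3).
$$

For the last step, $\Psi$ is even and $O(\epsilon^2)$, while $\pi'$ is within $O(\epsilon)$ of an odd function and the interval is within $\epsilon/2$ of a symmetric one.

Let $x$ have independent coordinates. Give $n=\min\{d,\lfloor\tau^2\epsilon^{-4}\rfloor\}$ of them the density $\pi$, and the rest the density $\pi_{2,2}$. For large $M$,

$$
c\tau^2\min\{1,\epsilon^4d\}\le\|m\|^2\le\tau^2/4.
$$

By independence, both $\mathbb Eqq^\top$ and $\mathbb E\mathcal Q_d(x)q^\top$ equal $mm^\top$ plus a diagonal matrix. These diagonal matrices have norm $O(\epsilon^2)$, since $\operatorname{Var}q(x_i)\le\epsilon^2$ and integration by parts gives $\mathbb E[x_iq(x_i)]=O(\epsilon^2)$.

As $\|m\|^2\ge c\tau^2\epsilon$, for large $M$ we obtain $\beta\ge\|m\|^2/2$ and $\|\mathbb Eqq^\top\|\le\tau^2$. This completes the proof of Lemma C.1. $\square$

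### C.4 Proof of Theorem 4.5

Take a distribution from Lemma C.1, with $\tau$ a sufficiently small absolute constant. Put

$$
\Sigma_\infty=\mathbb E\,\mathcal Q_d(x)\mathcal Q_d(x)^\top,\qquad D=\mathbb E\,\mathcal Q_d(x)q^\top.
$$

Cauchy–Schwarz gives $\|\Sigma_\infty-I\|\le3\tau$ and $\beta=\|D\|\le2\tau$.

Let $W^\natural$ be the first standard basis vector, and let $W^*$ be three times a top right singular vector of $D$. Then $2\le\|\Delta\|\le4$. Define $\Delta'$ by least squares on the rounded features:

$$
W^\natural+\Delta'=(\widehat X^\top\widehat X)^{-1}\widehat X^\top Y.
$$

By the law of large numbers, almost surely as $N\to\infty$,

$$
\Sigma\to\Sigma_\infty,\qquad A_0B_0\to\Delta,\qquad\Delta'-\Delta\to-\Sigma_\infty^{-1}DW^*.
$$

Since $\|DW^*\|=3\beta>0$, the following hold with probability tending to one:

$$
\beta\le\|\Delta'-\Delta\|\le6\beta,\qquad
\|A_0B_0-\Delta'\|\le2\|\Delta'-\Delta\|,\qquad
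\|\Sigma-I\|\le4\tau,\qquad\|Y\|\le4\sqrt N.
$$

The least-squares residual $S$ satisfies $\widehat X^\top S=0$ and $\|S\|\le\|Y\|$. The other quantizers are exact, so $\zeta'=0$. For small $\tau$, Proposition B.1 therefore applies at every horizon, with $\lambda=1$, $\Lambda=5$ and $K=4$. For all $T\ge8/\eta$, it gives

$$
\|A_TB_T-\Delta\|\ge\|\Delta'-\Delta\|-e^{-2}\|A_0B_0-\Delta'\|\ge(1-2e^{-2})\beta\ge c\,\Phi.\qquad\square
$$
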